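# The Price of Fixed Order Dates in Robust Inventory Management Under Interval Demand

Claude

*Autonomous unpublished manuscript*

This study asks how much is lost by fixing order dates before demand is observed, as standard robust inventory formulations do. We consider any number of items with interval (box) demand, backlogging, zero lead times, and a nondecreasing subadditive fixed order cost. This setting includes joint replenishment and uncapacitated inventory routing. We show that a deterministic formulation with only two demand scenarios yields fixed dates and base-stock levels whose worst-case cost is at most twice the fully adaptive optimum. The factor is best possible in two senses. Fixed dates can lose a factor arbitrarily close to two with one item and three periods. Moreover, for general subadditive costs, no mixed integer linear minimization model that can be built in polynomial time guarantees a smaller factor unless NP = PSPACE. For joint replenishment with time-invariant fixed costs and nonincreasing unit costs, we obtain a randomized polynomial-time 5.148-approximation of the adaptive optimum. When each item passes through a serial or assembly network of at most $n$ installations with nonnegative convex echelon costs, the worst-case price of fixed dates is exactly $2n$.

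*Keywords:* robust optimization; inventory management; lot sizing; joint replenishment; approximation algorithms

## 1. Introduction

Robust optimization (RO) handles continuous multistage decisions much better than binary ones. In inventory management, order quantities can be made to depend on past demand, but order dates, which carry the fixed costs, are usually chosen at time 0. This choice keeps the model small, at a cost that the model itself cannot measure.

Bertsimas and Thiele (2006) gave robust inventory formulations in which both dates and quantities are static. Ben-Tal et al. (2004) made the quantities affine functions of past demand. Bertsimas et al. (2010) proved that affine functions are optimal for one item with interval demand and no fixed costs, and Iancu et al. (2013) extended this theory to problems with precommitted decisions. Solyalı et al. (2016) compared the main formulations in the presence of fixed costs and proposed a fast facility location reformulation. They concluded that the choice of model matters greatly, and suggested that reformulations could also give good policies for more complex systems. All their formulations fix the dates a priori, as does the robust inventory routing model of Solyalı et al. (2012).

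Less is known about the fully adaptive problem. Binary decision rules (Bertsimas and Georghiou 2015) and partitions of the uncertainty set (Bertsimas and Dunning 2016, Postek and den Hertog 2016) apply to it, but give no constant-factor guarantee for a model of polynomial size. For one item, Santos et al. (2018) studied perfect information lower bounds, and Halman and Nannicini (2024) gave approximation schemes based on dynamic programming. Grüne et al. (2026) showed that many multistage robust combinatorial problems are PSPACE-complete to solve exactly. Under expected cost, fixing the dates is the static-dynamic strategy of Bookbinder and Tan (1988), whose loss has been assessed numerically (Dural-Selcuk et al. 2020).

The closest guarantees are those of Bertsimas and Goyal (2010) and Bertsimas et al. (2011). They bound the loss of static and finitely adaptable solutions, by a factor of two for symmetric uncertainty sets, in problems where a solution can be scaled up to cover every scenario. That argument does not apply when surplus stock must be carried and paid for. Indeed, static solutions can then lose a factor proportional to the horizon.

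In this study, we determine the worst-case price of fixed dates under interval demand and zero lead times. We make four contributions:

- We propose a two-scenario formulation that is within a factor of two of the fully adaptive optimum. This holds for any number of items, any horizon, any initial inventories, and any nondecreasing subadditive fixed cost. To our knowledge, no constant bound was known even for one item.
- We show that two is a threshold. No method that fixes the dates has a better guarantee. For general subadditive costs, no polynomial-time constructible mixed integer linear minimization model has a better guarantee either, unless NP = PSPACE.
- For time-invariant fixed costs and nonincreasing unit costs, we approximate the adaptive optimum in polynomial time. The factor is 5.148 (in expectation) for joint replenishment and $O(\log\log\min\{N,T\})$ for submodular joint replenishment with $N$ items and $T$ periods. We know of no earlier guarantee for either robust problem.
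- For serial and assembly networks with at most $n$ installations per item and nonnegative convex echelon costs, we show that the worst-case price is exactly $2n$. It is at least $n$ even with additive fixed costs.

The upper bounds come from running several copies of an adaptive policy side by side and choosing the demand of each copy by comparing its stock with that of the others.

Section 2 defines the problem, and §3 examines existing formulations. The new formulation, its limits, and the algorithms appear in §4. Section 5 treats networks and §6 concludes. The longer proofs are in the appendix.

## 2. Problem Description: The Robust Multi-Item Inventory Management Problem

There are items $i\in\mathcal N=\{1,\dots,N\}$ and periods $t\in\mathcal T=\{1,\dots,T\}$. The demand $d_{it}$ lies in $[d^L_{it},d^H_{it}]$, where $d^L_{it}\ge0$, and every combination of such values is a possible scenario. Item $i$ starts with an inventory $I_{i1}$ of any sign. An order $u_{it}\ge0$ is placed and received before the demand of period $t$ is seen, so that
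$$I_{i,t+1}=I_{it}+u_{it}-d_{it}.$$
Stock cannot be discarded. A *policy* gives the orders of each period as deterministic functions of the earlier demands of all items.

Let $c_{it},h_{it},p_{it}\ge0$ be the unit order, holding, and backlogging costs, and write $x^+=\max\{x,0\}$. If $S=\{(i,t):u_{it}>0\}$, the total cost is
$$F(S)+\sum_{i\in\mathcal N}\sum_{t\in\mathcal T}\Big(c_{it}u_{it}+h_{it}(I_{i,t+1})^++p_{it}(-I_{i,t+1})^+\Big).\tag{1}$$
We assume throughout that $F(\emptyset)=0$, that $F$ is nondecreasing, and that $F(S\cup S')\le F(S)+F(S')$.

With $S_t=\{i:(i,t)\in S\}$, the special cases include the following:

- The single-installation problem (RSP) of Solyalı et al. (2016) has $N=1$ and a fixed cost $f_t$ for ordering in period $t$.
- Joint replenishment has $F(S)=\sum_tf(S_t)$, where $f(A)=K_0+\sum_{i\in A}K_i$ for $A\ne\emptyset$. Submodular joint replenishment allows any nondecreasing submodular $f$.
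- Uncapacitated inventory routing takes $f(A)$ to be the length of a shortest metric tour through a depot and the customers in $A$.

Let $Z^*$ be the infimum, over all policies, of the worst-case value of (1). A *calendar* is a set $S\subseteq\mathcal N\times\mathcal T$ chosen at time 0. A *calendar policy* pays $F(S)$ in every scenario and orders only within $S$, but it may adapt its quantities freely. Let $Z_{\rm cal}$ be the infimum of the worst-case cost over all calendars and calendar policies. Clearly $Z^*\le Z_{\rm cal}$. The *price of fixed dates* is $Z_{\rm cal}/Z^*$.

## 3. Robust Formulations: Worst-Case Behavior of Existing Methods

We consider three formulations of the RSP from Solyalı et al. (2016). The pure robust formulation (PR) fixes dates and quantities. The facility location formulation (NR) fixes the fraction of each demand that is ordered in each period. The affinely adjustable formulation (AAR) fixes the dates and uses affine quantities.

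Neither PR nor NR estimates $Z^*$ within a constant factor. Take $I_1=0$, $d_t\in[0,2]$, $h_t=p_t=1$, and $c_t=f_t=0$. Ordering up to 1 costs at most 1 per period, and one endpoint of the demand interval always costs at least 1. Hence $Z^*=T$.

For a static plan, the scenarios $d\equiv0$ and $d\equiv2$ together cost at least $2t$ in period $t$. Its worst-case cost is therefore at least $T(T+1)/2$. The value of NR is zero, because NR can assign each demand to the order of the same period, as if that demand were known.

For a given calendar, AAR loses nothing. Bertsimas et al. (2010, Theorem 3.1) consider one item with interval demand, interval bounds on the orders, nonnegative linear order costs, and convex coercive inventory costs. They show that affine orders, together with affine upper bounds on the inventory costs, attain the min-max value over all policies. Their result does not measure the loss from the calendar itself, to which we now turn.

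## 4. A Two-Scenario Robust Formulation

### 4.1. The Formulation and Its Guarantee

Let $D^L_{it}=\sum_{s\le t}d^L_{is}$ and $D^H_{it}=\sum_{s\le t}d^H_{is}$. The variable $X_{it}$ is the cumulative supply through period $t$, including the initial inventory, when demand is always high. The variable $W_{it}$ plays the same role when demand is always low. With $X_{i0}=W_{i0}=I_{i1}$, the formulation is
$$\text{(TS)}\quad\min\ F(\{(i,t):v_{it}=1\})+\sum_{i,t}\Big(c_{it}(X_{it}-X_{i,t-1})+p_{it}(D^H_{it}-X_{it})^++h_{it}(W_{it}-D^L_{it})^+\Big)\tag{2}$$
subject to the following constraints for all $i\in\mathcal N$ and $t\in\mathcal T$:
$$0\le X_{it}-X_{i,t-1}\le Mv_{it},\qquad v_{it}\in\{0,1\},\tag{3}$$
$$W_{it}\ge W_{i,t-1},\tag{4}$$
$$W_{it}-D^L_{i,t-1}\ge X_{it}-D^H_{i,t-1}.\tag{5}$$

Constraints (5) say that, after ordering, the low scenario has at least as much stock as the high scenario. Truncating $X_{it}$ at $\max\{I_{i1},D^H_{iT}\}$ preserves feasibility and increases no cost. Hence $M=\max_i(D^H_{iT}-I_{i1})^+$ gives the same optimal value $Z_{\rm TS}$ as any larger constant. For the RSP and for joint replenishment, TS is a mixed integer linear program with $O(NT)$ variables and constraints.

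A solution of TS defines the base-stock policy
$$u_{it}=(X_{it}-D^H_{i,t-1}-I_{it})^+.\tag{6}$$
This policy keeps the inventory inside a tube, in the sense of Bertsekas and Rhodes (1971). We omit the item index when an argument concerns one item.

**Lemma 1.** *For any feasible solution of TS, policy (6) orders only when $v_{it}=1$, and its cost as a calendar policy is at most (2) in every scenario.*

*Proof.* We show by induction that
$$X_{t-1}-D^H_{t-1}\le I_t\le W_{t-1}-D^L_{t-1}.\tag{7}$$
This holds for $t=1$. If it holds for $t$, then (6) gives $u_t\le X_t-X_{t-1}$. The level after ordering is $\max\{I_t,X_t-D^H_{t-1}\}$. By (4) and (5), this level lies between $X_t-D^H_{t-1}$ and $W_t-D^L_{t-1}$. Subtracting $d_t$ gives (7) for $t+1$. These bounds on $u_t$ and $I_{t+1}$ bound each cost by the corresponding term of (2). □

We next turn an arbitrary policy $\pi$ into a solution of TS. Run two copies of $\pi$ from the initial inventories. In period $t$, let both copies place all their orders, and let $y^1_{it}$ and $y^2_{it}$ be the resulting inventory levels. Then, separately for each item, *give the demand $d^H_{it}$ to the copy with the lower level and the demand $d^L_{it}$ to the other copy*, breaking ties arbitrarily. This construction is well defined because orders depend only on earlier demands. Each copy faces a feasible scenario because the uncertainty set is a box.

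For each item, define
$$X_t=\min\{y^1_t,y^2_t\}+D^H_{t-1},\qquad W_t=\max\{y^1_t,y^2_t\}+D^L_{t-1}.$$
Then (5) holds. The lower copy receives the larger demand, so it remains lower at the end of the period. Thus, for $0\le t\le T$,
$$\min\{I^1_{t+1},I^2_{t+1}\}=X_t-D^H_t,\qquad\max\{I^1_{t+1},I^2_{t+1}\}=W_t-D^L_t.\tag{8}$$
Since orders are nonnegative, it follows that
$$X_t-X_{t-1}=\min\{y^1_t,y^2_t\}-\min\{I^1_t,I^2_t\}\in\big[0,\max\{u^1_t,u^2_t\}\big],\tag{9}$$
$$W_t-W_{t-1}=\max\{y^1_t,y^2_t\}-\max\{I^1_t,I^2_t\}\ge0.\tag{10}$$

**Theorem 1.** *For every instance of the problem in §2,*
$$Z^*\le Z_{\rm cal}\le Z_{\rm TS}\le2Z^*.$$

*Proof.* Lemma 1 gives $Z_{\rm cal}\le Z_{\rm TS}$. Given $\pi$, let $S^1$ and $S^2$ be the order sets of the two copies, and let $v$ be the indicator vector of $S^1\cup S^2$. By (9) and (10), $(v,X,W)$ is feasible for a sufficiently large $M$.

Its fixed cost is at most $F(S^1)+F(S^2)$. By (9), its variable order cost is at most the sum of those of the two copies. By (8), each backlogging term of (2) is paid by the lower copy, and each holding term by the upper copy. Hence $Z_{\rm TS}$ is at most the sum of the costs of $\pi$ in two scenarios. Taking the infimum over $\pi$ completes the proof. □

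**Remark 1.** For the RSP with positive $h_t,p_t$ and $I_1\ge0$, policy (6) respects the order bounds of AAR. By the result quoted in §3, the value of AAR is therefore also at most $2Z^*$.

**Remark 2.** Lemma 1 and Theorem 1 remain valid if the sum of the holding and backlogging terms in (2) is replaced by their maximum. PR is this variant with the added restriction $W=X$. Removing that restriction changes the guarantee from order $T$ to two.

**Remark 3.** By (9), the theorem also holds with upper limits on the individual orders. It likewise holds when the total order cost is any nondecreasing subadditive function of the vector $u$, evaluated in TS at the increments of $X$. This covers truckload charges and concave quantity discounts.

**Remark 4.** The box cannot be replaced by a budget of uncertainty shared among items. Take $N=m^2$, $T=2$, zero initial inventories, $d_{i1}=1+z_i$ with $\sum_i|z_i|\le1$, and $d_{i2}=0$. Costs arise only in period 2, where each order costs 1, $h_{i2}=1$, and $p_{i2}=N$. Ordering $1+1/m$ of each item and then covering any shortfall costs at most $2m+1$.

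Consider a calendar policy with cost below $N/2$. Each item must have either a second date or a first order of at least $3/2$, since otherwise $z_i=1$ is too costly. But then $z=0$ costs at least $N/2$, a contradiction. The price is therefore unbounded.

### 4.2. The Factor Two Cannot Be Improved

We first show that no choice of calendar has a better guarantee.

**Proposition 1.** *The supremum of $Z_{\rm cal}/Z^*$ over RSP instances with $T=3$ is 2.*

*Proof.* Let $0<\delta<1/2$, $I_1=0$, $d_1\in[0,1]$, $d_2=2\delta$, and $d_3=1-2\delta$. Set $c_t=0$, $p_t=2/\delta$, $f=(0,1,0)$, and $h=(0,1,2/\delta)$. Order one unit in period 1 and only the shortfall against the known demand thereafter. This policy pays either the fixed cost of period 2 or a holding cost of at most 1. Hence $Z^*\le1$, and $Z^*>0$ by Theorem 1 and the bound below.

Now take any calendar policy.

- If $u_1\ge1+\delta$, then $d_1=0$ costs at least 2 in period 3.
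- If $u_1\le1-\delta$, then $d_1=1$ costs at least 2 in period 1.
- If $|u_1-1|<\delta$ and period 2 is not in the calendar, then $d_1=1$ costs at least 2 in period 2.
- If $|u_1-1|<\delta$ and period 2 is in the calendar, then $d_1=0$ costs at least $1+u_1-2\delta$.

Thus $Z_{\rm cal}\ge2-3\delta$. □

One might hope to do better with a larger model that adapts some of the dates. To rule this out, consider *two-level* fixed costs
$$F(S)=1+\psi(S)\qquad(S\ne\emptyset),$$
where $\psi$ is a given formula built with AND and OR from the variables $v_{it}$. For example, one crew is hired for the season, and a second is needed if certain combinations of orders occur. Such a function is nondecreasing. It is subadditive because its positive values are 1 and 2. Adding one variable per gate, and one for $S\neq\emptyset$, makes TS a mixed integer linear program of polynomial size.

**Theorem 2.** *For two-level fixed costs and every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish $Z^*\le1+\varepsilon$ from $Z^*\ge2$. Consequently, unless NP = PSPACE, for no constant $\alpha<2$ can one construct in polynomial time a mixed integer linear minimization problem whose optimal value always lies in $[Z^*,\alpha Z^*]$.*

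The proof is in §A.1. The theorem applies to any such model, whether it is based on decision rules, partitions, or extended reformulations. By Theorem 1, TS attains $\alpha=2$.

### 4.3. Polynomial-Time Algorithms

Like Solyalı et al. (2016), we obtain tractability from a shortest path reformulation. Fix an item and let $\Delta_t=D^H_t-D^L_t$. A *plan* is a nondecreasing sequence $X$ with $X_0=I_1$. By (4) and (5), the best choice of $W$ for a given plan is
$$W_t(X)=\max_{1\le s\le t}(X_s-\Delta_{s-1}).$$
The item then contributes $A(X)+B(X)$ to (2), where
$$A(X)=\sum_t\Big(c_t(X_t-X_{t-1})+h_t(W_t(X)-D^L_t)^+\Big),\qquad B(X)=\sum_tp_t(D^H_t-X_t)^+.$$

**Lemma 2.** *One can construct in polynomial time a layered network with the following properties. Each source-to-last-layer path represents a plan $X$ and has length $A(X)+B(X)$, and its $t$th arc shows whether an order is placed in period $t$. For every plan, some such path costs no more and orders in a subset of the plan's order periods.*

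Suppose now that $F(S)=\sum_tf(S_t)$, where $f$ is nondecreasing, submodular, and computable in polynomial time. Its Lovász extension is $\hat f(v)=\int_0^\infty f(\{i:v_i\ge\theta\})\,d\theta$. Consider the following deterministic rounding task. Each item $i$ has a family of time intervals, called windows, and $v\in[0,1]^{N\times T}$ satisfies $\sum_{t\in J}v_{it}\ge1$ for each of its windows $J$. We say that $f$ has *rounding ratio* $\rho\ge1$ if a polynomial-time algorithm, possibly randomized, always finds a calendar meeting every window of every item, at expected fixed cost at most $\rho\sum_t\hat f(v_{\cdot t})$.

Bienkowski et al. (2015, Lemmas 1 and 4) give $\rho=1.574$ for joint replenishment, where $\hat f(v)=K_0\max_iv_i+\sum_iK_iv_i$. Bosman and Olver (2020, §§3 and 5) give $\rho=O(\log\log\min\{N,T\})$ for every nondecreasing submodular $f$.

**Theorem 3.** *(a) If $F$ is additive, TS can be solved in polynomial time for arbitrary initial inventories.*

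*(b) Let $F(S)=\sum_tf(S_t)$, where $f$ is as above and has rounding ratio $\rho$. Let each $c_{it}$ be nonincreasing in $t$. Then one can compute in polynomial time a calendar and base-stock levels with worst-case cost at most $2(\rho+1)Z^*$, in expectation over the algorithm's random choices. The factor is 5.148 for joint replenishment and $O(\log\log\min\{N,T\})$ for submodular joint replenishment.*

Lemma 2 and Theorem 3 are proved in §A.2.

## 5. Serial and Assembly Networks

Suppose that each item has its own serial or assembly network of at most $n$ installations, with instantaneous shipments. Let $I_{jt}$ be the echelon inventory of installation $j$, measured in units of the end item, and let $y_{jt}=I_{jt}+u_{jt}$ with $u_{jt}\ge0$. If $k$ supplies $j$, we require $y_{jt}\le y_{kt}$, and we assume $I_{j1}\le I_{k1}$. The item's demand lowers all its echelon inventories, so $I_{j,t+1}=y_{jt}-d_t$.

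As in Bertsimas and Thiele (2006), inventory costs are charged by echelon. The total cost is
$$F(S)+\sum_{j,t}\big(c_{jt}u_{jt}+g_{jt}(I_{j,t+1})\big),$$
where $c_{jt}\ge0$ and each $g_{jt}$ is convex and nonnegative. The set $S$ consists of installation–period pairs of all items, and $F$ is nondecreasing and subadditive.

Two copies no longer suffice, since one copy can have more stock than the other at one echelon and less at another. We instead use $2n$ copies whose roles change over time.

**Theorem 4.** *(a) In every such system, $Z_{\rm cal}\le2nZ^*$, and echelon base-stock policies suffice for this bound.*

*(b) For every $n$ and $\varepsilon>0$, some serial system with one item and $n$ installations has $Z^*\le1+\varepsilon$ and $Z_{\rm cal}\ge2n$.*

*(c) For serial systems with additive fixed costs and linear holding and backlogging costs, the supremum of $Z_{\rm cal}/Z^*$ is at least $n$.*

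*Proof of (a).* Run $2n$ copies of a policy $\pi$. The following construction is carried out separately for each item. Each installation has one copy as its *holder* and one as its *runner*. The holders are distinct and no runner is a holder, but installations may share a runner. The initial assignment is any one with these properties.

In period $t$, after all copies have ordered, process the installations with suppliers first. For installation $j$:

1. Choose a copy that is neither a holder nor the runner of another installation. At most $n+(n-1)$ copies are excluded, so one exists.
2. If its level $y_{jt}$ exceeds that of the holder of $j$, make it the holder of $j$ instead.
3. Among all nonholders, make one with the smallest $y_{jt}$ the runner of $j$.

Then give $d^L_t$ to the holders and $d^H_t$ to all other copies. By step 1, the runner of $j$ remains a nonholder until $j$ is processed again.

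Let $\ell_{jt}$ and $\mu_{jt}$ be the levels $y_{jt}$ of the new runner and holder of $j$. Let $U_{jt}$ be the total quantity ordered at $j$ in period $t$ by all copies. We claim that
$$\ell_{jt}\le\mu_{jt},\qquad\ell_{jt}\le\ell_{kt}\ \text{ if $k$ supplies $j$},\tag{11}$$
$$\mu_{jt}\ge\mu_{j,t-1}-d^L_{t-1},\qquad\ell_{jt}\le\ell_{j,t-1}-d^H_{t-1}+U_{jt}.\tag{12}$$
For $t=1$, both $\mu_{j0}-d^L_0$ and $\ell_{j0}-d^H_0$ are read as $I_{j1}$.

The first inequality holds because the loser of the comparison in step 2 is a nonholder. For the second, the new runner of $k$ is a candidate in step 3, and its level at $j$ is at most its level at $k$. The third holds because a holder receives low demand and is replaced only by a higher copy. For the fourth, the previous runner has level at most the right-hand side. It is either a candidate in step 3 or has just displaced a lower copy, which is then a candidate.

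Now use the policy $y_{jt}=\max\{I_{jt},\ell_{jt}\}$. It respects the supply constraints by (11). By induction, (11) and (12) give $\ell_{jt}\le y_{jt}\le\mu_{jt}$ and $u_{jt}\le U_{jt}$ in every scenario. The union of the $2n$ order sets is therefore a valid calendar, and the order costs are at most the sum of those of the copies.

Finally, $I_{j,t+1}$ lies between $\ell_{jt}-d^H_t$ and $\mu_{jt}-d^L_t$, which are the closing levels of two different copies. By convexity and nonnegativity, $g_{jt}(I_{j,t+1})$ is at most the sum of their costs at $j$ in period $t$. Summing over all installations and periods bounds the total cost by that of $2n$ runs of $\pi$. □

Parts (b) and (c) are proved in §A.3.

## 6. Conclusions

Under interval demand, zero lead times, and nondecreasing subadditive fixed costs, fixing the order dates costs at most a factor of two when each item is stocked at one installation. Two scenarios suffice to attain this factor, and for general subadditive costs no polynomial-time constructible mixed integer linear model improves on it unless NP = PSPACE. In serial and assembly networks, the worst-case price grows with the number of installations per item, but not with the number of items or periods.

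These results concern worst-case cost, and we make no claim about average performance. The proofs do not cover positive lead times or warehouses that pool stock for several retailers. Two further questions remain open: whether Theorem 2 holds when fixed costs are additive over periods, and where between $n$ and $2n$ the network price lies for additive fixed costs.

## Appendix

### A.1. Proof of Theorem 2

We reduce from deciding a quantified Boolean formula in conjunctive normal form, which is PSPACE-complete (Stockmeyer and Meyer 1973). Let its variables be $x_1,\dots,x_q$, in the order of quantification. We may take $\varepsilon$ rational. Put $\eta=\varepsilon/q$ and $m=\lceil4/\eta\rceil$.

There is one item per variable, with zero initial inventory. The horizon consists of one block of periods per item, in the same order. All demands and unit costs not specified below are zero. For each literal $\lambda$, we define an event $E(\lambda)$ concerning the orders of its item.

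*Existential variables.* The block has two periods. The second has demand 1 and $p=4$. In all periods before the block, the item has $h=4$. The event $E(x_i)$ is an order in the first period of the block, and $E(\neg x_i)$ is an order in the second.

*Universal variables.* The block has $m$ phases of four periods each, with the following data.

| Period of the phase | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Demand | $[0,4]$ | 1 | 3 | 1 |
| $h$ | 0 | 0 | $\eta$ | 4 |
| $p$ | 0 | 4 | 4 | 0 |

The event $E(x_i)$ is that some phase has an order in period 2. The event $E(\neg x_i)$ is that every phase has an order in period 2 or 3.

Let $\psi=1$ if and only if, for some clause, $E(\neg\lambda)$ holds for all its literals $\lambda$. This is an AND–OR formula of polynomial size.

*Suppose that the quantified formula is true.* For a universal item, order up to 5 at the start of each phase until a phase occurs whose uncertain demand satisfies $d\le1$. In later phases, order up to 4. In periods 2 and 3, order only the shortfall against that period's demand.

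No backlogging cost is paid, and each phase ends with nonpositive inventory. A phase opened at level 4 has no holding cost. A phase opened at level 5 has holding cost $\eta(1-d)^+$, has no order in period 2, and has an order in period 3 exactly when $d>1$. The item therefore costs at most $\eta$.

Declare $x_i$ true if some phase has $d\le1$, and false otherwise. In the first case $E(\neg x_i)$ fails, and in the second case $E(x_i)$ fails. For an existential item, order one unit in the period indicated by a winning strategy. Then $E(\lambda)$ holds only for true literals. Every clause is satisfied, so $\psi=0$ and the total cost is at most $1+\varepsilon$.

*Suppose that the quantified formula is false.* Fix any policy. We construct a scenario by following a winning strategy of the universal player. Let $y$ denote the level after ordering in period 1 of a phase.

- To set a universal $x_i$ to true, choose $d=0$ when $y\ge9/2$ and $d=4$ otherwise. Suppose that $E(x_i)$ fails. A phase with $y<9/2$ then costs more than 2 in period 2. If there is no such phase, the holding cost is at least $m\eta/2\ge2$.
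- To set it to false, choose $d=0$ when $y\ge6$ and $d=4$ otherwise. If $E(\neg x_i)$ fails, some phase has no order in periods 2 and 3. This phase costs at least 4, in period 4 if $y\ge6$ and in period 3 otherwise.
- Read an existential $x_i$ as true exactly when $E(x_i)$ holds. If neither of its events holds, then at least half a unit is carried into the block or backlogged at its end. This costs at least 2.

Thus either the inventory costs are at least 2, or $E(\lambda)$ holds for every true literal. In the latter case, the falsified clause gives $\psi=1$ and $F=2$. Hence $Z^*\ge2$.

For the last assertion, choose $\varepsilon$ and a rational $\tau$ with $\alpha(1+\varepsilon)<\tau<2$. The quantified formula is true exactly when the proposed model has a solution of value at most $\tau$. Feasibility of a rational mixed integer linear system is in NP, so NP = PSPACE would follow. □

### A.2. The Shortest Path Reformulation and Its Rounding

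*Proof of Lemma 2.* Define the set of $O(T^2)$ numbers
$$\mathcal W=\{I_1\}\cup\{D^L_t:t\in\mathcal T\}\cup\{D^H_t-\Delta_{s-1}:s,t\in\mathcal T\}.$$
Fix a set of permitted order periods. Among the plans that minimize $A+B$ on this set, choose one minimizing $\sum_tX_t$. Both minimizations are linear programs that are bounded below.

For each period $s$ with a positive order, let $w_s=X_s-\Delta_{s-1}$. Because $\Delta$ is nondecreasing, $W_t(X)$ is the maximum of $I_1$ and the values $w_s$ with $s\le t$.

Suppose that some $w_s$ equals $w\notin\mathcal W$. For every order period with this value, add $\theta$ to $X$ from that period until just before the next order, or until the end of the horizon. For small $|\theta|$, all orders remain positive. Each $W_t(X)$ either stays constant or equals $w+\theta$. By the definition of $\mathcal W$, no positive part that changes is at its breakpoint. The cost is thus affine in $\theta$ near zero, and by optimality it is constant. Taking $\theta<0$ contradicts the choice of $X$. Hence every $w_s$ belongs to $\mathcal W$.

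The network has nodes $(t,X,W)$ and source $(0,I_1,I_1)$. From $(t-1,X,W)$ there is a no-order arc to $(t,X,W)$. There is also an order arc to $(t,w+\Delta_{t-1},\max\{W,w\})$ for each $w\in\mathcal W$ with $w+\Delta_{t-1}>X$. An arc from $(t-1,X,W)$ to $(t,X',W')$ has length
$$c_t(X'-X)+p_t(D^H_t-X')^++h_t(W'-D^L_t)^+.$$
There are $O(T^3)$ values of $X$ and $O(T^2)$ values of $W$. The network therefore has polynomial size and the stated properties. □

*Proof of Theorem 3.* For (a), add the fixed costs to the order arcs and find a shortest path for each item.

For (b), we reduce the problem to covering windows. Nagarajan and Shi (2016) used such a reduction for deterministic demand, and averaging over a filtering threshold goes back to Shmoys et al. (1997). Here we apply these ideas to quantiles of whole plans, which lets us handle the running maximum $W_t(X)$.

Send one unit of flow through the network of each item, and let $v_{it}$ be the flow on the order arcs of item $i$ in period $t$. Minimize the total flow cost plus $\sum_t\hat f(v_{\cdot t})$. The epigraph of $\hat f$ can be separated by the greedy algorithm, so this linear program is solvable in polynomial time (Grötschel et al. 1988). By Lemma 2, its value $Z_{\rm LP}$ is at most $Z_{\rm TS}$. Decompose each flow into polynomially many paths, and view it as a random plan $X$.

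Fix an item. For $\theta\in(0,1]$, let
$$X^\theta_t=\min\{x:\Pr(X_t\le x)\ge\theta\}.$$
Each $X^\theta$ is a plan, and it is nondecreasing in $\theta$. With $c_{T+1}=0$, the variable order cost equals $\sum_t(c_t-c_{t+1})(X_t-I_1)$. Hence $A$ is nondecreasing in $X$, whereas $B$ is nonincreasing.

For uniformly distributed $\theta$, the quantile $X^\theta_t$ has the distribution of $X_t$. Moreover, $X_s-\Delta_{s-1}\le W_t(X)$ for all $s\le t$, so $W_t(X^\theta)$ is at most the $\theta$-quantile of $W_t(X)$. Therefore
$$\int_0^1B(X^\theta)\,d\theta=\mathbb E B(X),\qquad\int_0^1A(X^\theta)\,d\theta\le\mathbb E A(X).$$
Let $\gamma=\rho/(\rho+1)$. Since $A,B\ge0$, some $\theta\in(0,1-\gamma]$ satisfies
$$A(X^{\theta+\gamma})+B(X^\theta)\le(\rho+1)\,\mathbb E[A(X)+B(X)].\tag{13}$$
The left-hand side is a step function of $\theta$ with polynomially many steps, so such a value can be found by enumeration.

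For $0\le s<t\le T$, call $\{s+1,\dots,t\}$ a window if $X^{\theta+\gamma}_s<X^\theta_t$. We have $\Pr(X_s\le X_s^{\theta+\gamma})\ge\theta+\gamma$ and $\Pr(X_t<X^\theta_t)\le\theta$. For a window, it follows that $X_s<X_t$ with probability at least $\gamma$. The item's values of $v$ thus sum to at least $\gamma$ over each window. Apply the rounding algorithm to $\min\{1,v/\gamma\}$ for all items together. It returns a calendar that meets every window and has expected fixed cost at most $(\rho+1)\sum_t\hat f(v_{\cdot t})$.

For each item, let $s(t)$ be its last calendar date not after $t$, or 0 if there is none. The plan $X'_t=X^{\theta+\gamma}_{s(t)}$ orders only on calendar dates and satisfies $X'\le X^{\theta+\gamma}$. It also satisfies $X'\ge X^\theta$, since otherwise some window $\{s(t)+1,\dots,t\}$ would contain no calendar date. Its cost is therefore bounded by (13).

We have obtained a solution of TS with expected value at most $(\rho+1)Z_{\rm LP}\le2(\rho+1)Z^*$. Lemma 1 turns it into the required policy. □

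### A.3. Lower Bounds for Networks

In both constructions there is one item, installation $j+1$ supplies installation $j$, and all unspecified costs are zero.

*Proof of Theorem 4(b).* A 0-block is a single *uncertain period*, with demand in $[0,8]$. All other periods have zero demand. A $j$-block consists of $Q_j$ consecutive $j$-phases. A $j$-phase consists, in order, of an opening period, a $(j-1)$-block called its body, a review period, and closing periods numbered 0, 1, and 2. The horizon is one $n$-block.

For $j=n,\dots,1$, define
$$\beta_j=\frac{\varepsilon}{8n\prod_{l>j}Q_l},\qquad m_j=\Big\lceil\frac{2n}{\beta_j}\Big\rceil,\qquad\alpha_j=\frac{\beta_j}{m_j},\qquad Q_j=\Big\lceil\frac{2n}{\alpha_j}\Big\rceil.$$
For a given $j$-phase, let $D$ be the total demand in its body and let $\Delta$ be the largest possible value of $D$. Each $j$-phase has a base level $b$. It equals $I_{j1}$ in the first $j$-phase of the horizon and rises by 4 from each $j$-phase to the next.

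If installation $j$ ends the review period at level $b+\Delta+x$, it pays
$$\alpha_jx^++\beta_j(x-2)^++2n(x-4)^+.$$
If it ends closing period $k$ at level $b+x$, it pays $2n(2k+2-x)^+$.

*An adaptive policy.* Policy $\pi$ opens each $j$-phase by raising installation $j$ to $b+\Delta+\lambda$, where $\lambda\in\{0,2,4\}$. In closing period $k$, it orders the shortfall against $b+2k+2$. It places no other orders. Call the phase a *hit* if $D<\lambda$. Within each $j$-block, $\pi$ uses $\lambda=4$ until the first hit, then $\lambda=2$ until $m_j$ further hits have occurred, and then $\lambda=0$.

The rising base levels make all orders nonnegative. Each level stays within a bounded distance of its initial value, and this distance does not depend on the initial values. The supply constraints therefore hold if the initial inventories are far enough apart.

Only hits cause inventory costs. Those of installation $j$ in one $j$-block total at most $4\alpha_j+2\beta_j+2m_j\alpha_j\le8\beta_j$. All inventory costs thus total at most $\varepsilon$. Note also that
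$$\pi\text{ orders in closing period }k\text{ only if }\lambda+\Delta-D<2k+2.\tag{14}$$

Let $F(S)$ be the least number of runs of $\pi$ whose order sets cover $S$, or $2n$ if fewer than $2n$ runs do not suffice. This function is nondecreasing and subadditive, and $Z^*\le1+\varepsilon$.

*Dates that a cheap calendar must contain.* Suppose that a policy with calendar $S$ has worst-case cost below $2n$. Then $S$ is covered by a family $\mathcal R$ of at most $2n-1$ runs of $\pi$. In particular, installation $j$ cannot order in the body or review period of a $j$-phase. For each $j$-phase, let $\kappa$ be the first closing period in which $S$ lets installation $j$ order, with $\kappa=3$ if there is none.

Consider the scenario with zero demand and a phase with $\kappa\ge1$. The calendar policy must open this phase above $b+\Delta+2\kappa-1$. Otherwise, switching to maximum demand in its body would cost at least $2n$ in closing period $\kappa-1$. Under zero demand, its review cost is therefore at least $\alpha_j$, at least $\beta_j$ if $\kappa\ge2$, and at least $2n$ if $\kappa=3$. Hence every $j$-block has a phase with $\kappa=0$, and fewer than $m_j$ phases with $\kappa\ge2$.

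*Counting the runs.* Call a run *mixed* in a block if its demand is below 4 in one uncertain period of the block and above 4 in another. We show by induction that every $j$-block has at least $2j$ mixed runs in $\mathcal R$. The case $j=0$ is trivial.

Take a phase of the $j$-block with $\kappa=0$. By (14), some run $r\in\mathcal R$ has $\lambda=0$ in this phase, and all its uncertain demands there exceed 4. Earlier in the block, $r$ had $m_j$ hits with $\lambda=2$. One of these phases, say $P$, has $\kappa\le1$. All demands of $r$ in $P$ are below 4, so $r$ is mixed in the block.

By (14), some run $r'\in\mathcal R$ has $\lambda\le2$ in $P$, and all its uncertain demands in $P$ exceed 4. Thus $r'\ne r$. Since $\lambda\le2$, the run $r'$ had an earlier hit in the block, so it is also mixed in the block.

Neither $r$ nor $r'$ is mixed in the body of $P$. By induction, that body supplies $2(j-1)$ further mixed runs, which completes the induction. For $j=n$, we obtain $|\mathcal R|\ge2n$, a contradiction. □

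*Proof of Theorem 4(c).* Let $R\ge2$ be an integer and put $\phi=1/(nR(R^n+2))$. The initial inventories are zero, and every demand lies in $[0,1]$. The horizon consists of segments $n,n-1,\dots,1$, in this order. Segment $j$ has $n/\phi$ cycles of $R^j$ periods each.

In segment $j$, installation $j$ pays $\phi$ for each order placed outside the first period of a cycle. Backlogging at installation 1 costs $n$ per unit in every period. The only holding cost is $\sum_jR^{-j}(I_{j,T+1})^+$.

A calendar policy with cost below $n$ leaves some cycle of each segment $j$ without a paid date. Under zero demand, it must open that cycle with installation $j$ above $R^j-1$. Otherwise, maximum demand during the cycle would create a backlog of at least one unit. Zero demand throughout the horizon therefore costs at least $\sum_j(1-R^{-j})$. Hence $Z_{\rm cal}\ge n-1/(R-1)$.

Consider the adaptive policy that applies two rules, in order:

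1. At the start of a cycle of segment $j$, if installation $n$ has level at most $R^j+1$, raise installations $j,\dots,n$ to $R^j+1$.
2. In any period, if installation 1 is below 1, raise to 2 every installation that is below 2.

This policy is feasible and never backlogs. A cycle in which rule 1 applies has no paid order, and rule 1 then applies in all later cycles of the segment.

In the earlier cycles of the segment, installation $n$ is not replenished and its level stays in $(1,R^n+1]$. Their total demand is therefore at most $R^n$. Successive uses of rule 2 are separated by more than one unit of demand. Each segment thus has at most $R^n+2$ paid orders, and the fixed costs total at most $1/R$.

Let $j^*$ be the last segment in which rule 1 applies. At the end of the horizon, every level is at most $R^{j^*}+1$, and installations $j<j^*$ have level at most 2. The holding cost is therefore at most $1+3/(R-1)$. Hence $Z^*\le1+4/(R-1)$, and letting $R\to\infty$ proves the claim. □
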